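# EXACT AREAS OF LOCAL AND GLOBAL CONVERGENCE OF THE VAOR–NEWTON METHOD FOR CLASSES OF H-MATRIX TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VAOR–Newton method is studied for systems whose Jacobian at the solution is an arbitrary H-matrix with positive diagonal. A condition for local convergence is given which is necessary and sufficient for the family of all complex matrices with the same diagonal and the same moduli. It yields a closed-form area which contains the explicit area of Herceg (1991) and is, up to its boundary, the largest possible for a given diagonal entry and given positive bounds on the lower and upper row sums. Systems, possibly nonsmooth, are then considered whose scaled components have diagonal slopes in $[m,M]$ and off-diagonal Lipschitz constants forming a matrix of spectral radius at most $b<m$. For this class, taken over all dimensions, the area of global convergence is determined completely. It coincides with the area for the linear members of the class.

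AMS *Mathematics Subject Classification* (2020): 65H10, 65F10

Key words and phrases: nonlinear systems, accelerated overrelaxation, H-matrices, area of convergence.

## 1. Introduction

We are concerned with the equation

$$Fx=0, \tag{1}$$

where $F:V\subset\mathbf R^n\to\mathbf R^n$ has components $f_1,\dots,f_n$. The VAOR–Newton method for (1) is a nonlinear form of the AOR method of Hadjidimos [6]. It has two parameters $\sigma,\omega$, and it divides $f_i$ by a positive function $\varphi_i$ which replaces $\partial f_i/\partial x_i$.

Herceg [7, Theorem 8] gave an area of local convergence when the Jacobian at the solution lies in one of four subclasses of H-matrices, by scaling it to a strictly diagonally dominant matrix. For linear systems, areas of this kind are found in [2], [8]. Later improvements use double diagonal dominance and other subclasses of H-matrices; see [3], [5], [15]. All these are sufficient conditions. An exact domain for H-matrices is known for the one-parameter SSOR method, by Neumaier and Varga [11]. We know of no corresponding published result for the two parameters of the AOR or VAOR method.

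In this paper the theorem of [7] is improved in two directions.

First, Theorem 1 treats all H-matrices and gives the exact area for each equimodular family. It therefore contains every criterion that is valid for complex matrices and uses only the diagonal and the moduli of the other entries, whatever subclass or scaling that criterion relies on. Theorem 2 is a closed form in the quantities used in [7]. Theorem 3 shows that, for positive lower and upper row sums, this form is sharp already for real M-matrices.

Second, under global slope bounds on the quotients $f_i/\varphi_i$, Theorem 4 gives convergence from every starting vector, without differentiability. Theorem 5 finds the exact area of global convergence, boundary included, for the class described in the abstract.

The local part rests on the idea of Varga's minimal Gerschgorin sets [13], carried over to pencils in [9]. The global part uses two ideas from control theory: storage functions containing the integral of the nonlinearity, as applied to gradient methods in [4], [10], and the small-gain test by a nonnegative matrix [14]. The forms of these tools that we need are proved below. We use without proof only standard Perron–Frobenius theory [1] and Ostrowski's theorem [12].

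## 2. Notations and definitions

Let $N=\{1,\dots,n\}$. The unit matrix is $E$ and the spectral radius is $\rho$. Moduli and inequalities of matrices and vectors are taken entrywise. As in [7], we write $A=A_D-A_T-A_S$, with $A_D$ diagonal, $A_T$ strictly lower and $A_S$ strictly upper triangular. In Definitions 1–3, $A=[a_{ij}]$ has positive diagonal entries $d_i=a_{ii}$.

**Definition 1.** *$A$ is an H-matrix if $AW$ is strictly diagonally dominant by rows for some $W=\operatorname{diag}(w_1,\dots,w_n)$ with all $w_i>0$. If also $a_{ij}\le0$ for $i\ne j$, it is an M-matrix.*

**Definition 2.** *The equimodular family $\Omega(A)$ consists of the complex matrices $\tilde A$ with $\tilde a_{ii}=d_i$ and $|\tilde a_{ij}|=|a_{ij}|$ for $i\neq j$.*

**Definition 3.** *A covering of $A$ is a real block matrix with diagonal blocks $d_iE$ and off-diagonal blocks $-|a_{ij}|\Pi_{ij}$, where the $\Pi_{ij}$ are permutation matrices of a common order.*

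Each row in the $i$-th block row of a covering has the same diagonal entry and the same lower and upper sums of moduli as row $i$ of $A$. A covering of an H-matrix is an M-matrix.

Put $\Phi=\operatorname{diag}(\varphi_1,\dots,\varphi_n)$ and $g=\Phi^{-1}F$, so that $g_i=f_i/\varphi_i$. For real $\sigma$ and $\omega\ne0$ the VAOR–Newton method is

$$x_i^{k+1}=x_i^k-\omega g_i(z^{k,i}),\qquad z_i^{k+1}=x_i^k-\sigma g_i(z^{k,i}),\qquad i\in N, \tag{2}$$

where $z^{k,i}=[z_1^{k+1},\dots,z_{i-1}^{k+1},x_i^k,\dots,x_n^k]^T$. Throughout,

$$c=\frac{2\sigma}{\omega}-1,\qquad \chi=\max\{1,|c|\}.$$

**Definition 4.** *Let $0<m_i\le M_i$, and let $B=[b_{ij}]\ge0$ have zero diagonal. A mapping $g:\mathbf R^n\to\mathbf R^n$ has the bounds $(m_i,M_i,B)$ if, whenever $x\ne y$ differ only in the $j$-th coordinate,*

$$m_j\le\frac{g_j(x)-g_j(y)}{x_j-y_j}\le M_j,\qquad |g_i(x)-g_i(y)|\le b_{ij}|x_j-y_j|\quad(i\ne j).$$

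For constant $\Phi$ and differentiable $F$ these are bounds on the entries of $F'$. For variable $\Phi$ they are conditions on the quotients $f_i/\varphi_i$.

## 3. On the local convergence of the VAOR–Newton method

In this section $x^*$ is an interior point of $V$ with $Fx^*=0$. We assume that $F$ is differentiable at $x^*$, that $\Phi$ is continuous there, and that

$$A=\Phi(x^*)^{-1}F'(x^*)$$

has positive diagonal entries $d_i$. Then $g'(x^*)=A$. By the chain rule, the iteration function of (2) has at $x^*$ the derivative

$$G(A)=G_{\sigma,\omega}(A)=E-\omega(E-\sigma A_T)^{-1}A .$$

By Ostrowski's theorem [12, 10.1.3], $\rho(G(A))<1$ implies local convergence. For $g(x)=Ax$ this condition is also necessary.

Let $L=|A_T|$, $U=|A_S|$ and $\kappa_i=2/\omega-d_i$. When all $\kappa_i>0$, put for $0\le s\le1$

$$a(s)=\sqrt{1-s+sc^2},\qquad \gamma_i(s)=\sqrt{(1-s)d_i^2+s\kappa_i^2},$$

$$\Gamma(s)=\operatorname{diag}(\gamma_i(s)),\qquad J(s)=\Gamma(s)^{-1}\big(a(s)L+U\big).$$

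**Theorem 1.** (i) *We have $\rho(G(\tilde A))<1$ for all $\tilde A\in\Omega(A)$ if and only if*

$$0<\omega<\frac{2}{\max_i d_i}\qquad\text{and}\qquad \rho(J(s))<1\ \text{ for all } s\in[0,1]. \tag{3}$$

*In particular, (3) implies local convergence of the VAOR–Newton method.*

(ii) *If $0<\omega<2/\max_i d_i$ and $\rho(J(s))>1$ for some $s\in[0,1]$, then $\rho(G(\hat A))>1$ for some covering $\hat A$ of $A$.*

*Proof.* Put $\xi(\lambda)=\sigma(\lambda-1)+\omega$. A number $\lambda$ is an eigenvalue of $G(\tilde A)$ exactly when

$$Q(\lambda,\tilde A)=\operatorname{diag}(\lambda-1+\omega d_i)-\xi(\lambda)\tilde A_T-\omega\tilde A_S$$

is singular. As $\lambda$ runs over the unit circle, $s=|\lambda-1|^2/4$ runs over $[0,1]$, and for real $x,y$

$$|x(\lambda-1)+y|^2=(1-s)y^2+s(2x-y)^2 .$$

Hence, for $|\lambda|=1$ and $0<\omega<2/\max_i d_i$,

$$|\xi(\lambda)|=\omega a(s),\qquad |\lambda-1+\omega d_i|=\omega\gamma_i(s). \tag{4}$$

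Assume (3), and let $\tilde A_\theta$ arise from $\tilde A\in\Omega(A)$ by multiplying the off-diagonal entries by $\theta\in[0,1]$. For $|\lambda|=1$, (4) gives

$$Q(\lambda,\tilde A_\theta)=\operatorname{diag}(\lambda-1+\omega d_i)(E-X),\qquad |X|\le J(s).$$

This matrix is nonsingular, so no $G(\tilde A_\theta)$ has an eigenvalue on the unit circle. The eigenvalues $1-\omega d_i$ of $G(\tilde A_0)$ lie inside the circle. By continuity, so do those of $G(\tilde A)$.

For the converse, consider the real matrix

$$Z(\lambda)=|\xi(\lambda)|L+|\omega|U-\operatorname{diag}|\lambda-1+\omega d_i|,$$

and let $\eta(\lambda)$ be the largest real part of its eigenvalues. Since the off-diagonal entries are nonnegative, $\eta(\lambda)$ is an eigenvalue and is not less than any diagonal entry. The function $\eta$ is continuous. It is negative for large $|\lambda|$, because $Z(\lambda)/|\lambda|\to|\sigma|L-E$.

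If (3) fails, then $\eta(\lambda_0)\ge0$ for some $\lambda_0$ with $|\lambda_0|\ge1$. Indeed, if the condition on $\omega$ fails, take $\lambda_0=1-\omega d_i$ with a suitable $i$. Otherwise $\rho(J(s))\ge1$ for some $s$, and we take a corresponding $\lambda_0$ on the unit circle. A Perron vector $v\ge0$ of $J(s)$ satisfies

$$Z(\lambda_0)v=\omega\big(\rho(J(s))-1\big)\Gamma(s)v .$$

Thus $\eta(\lambda_0)\ge0$, with strict inequality if $\rho(J(s))>1$.

Consequently $\eta(\lambda)=0$ for some $\lambda=\tau\lambda_0$ with $\tau\ge1$, and $\tau>1$ under the hypothesis of (ii). Choose numbers $\varepsilon_i,\varepsilon$ of modulus one with $\lambda-1+\omega d_i=\varepsilon_i|\lambda-1+\omega d_i|$ and $\xi(\lambda)=\varepsilon|\xi(\lambda)|$. Define $\tilde A\in\Omega(A)$ by

$$\tilde a_{ij}=-\varepsilon_i\bar\varepsilon\,|a_{ij}|\quad(j<i),\qquad \tilde a_{ij}=-\varepsilon_i\operatorname{sgn}(\omega)|a_{ij}|\quad(j>i).$$

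Then $Q(\lambda,\tilde A)=-\operatorname{diag}(\varepsilon_i)Z(\lambda)$ is singular, so $\rho(G(\tilde A))\ge|\lambda|\ge1$. This proves (i).

In case (ii) we have $\rho(G(\tilde A))>1$. After a small change of the arguments of the entries, we may therefore assume that $\tilde a_{ij}=-|a_{ij}|\zeta^{k_{ij}}$ for $i\ne j$, where $\zeta$ is a root of unity and the $k_{ij}$ are integers. Let $\Pi$ be a cyclic permutation matrix with an eigenvector $y$ belonging to $\zeta$, and let $\hat A$ be the covering with $\Pi_{ij}=\Pi^{k_{ij}}$. For every $v\in\mathbf C^n$ we have $\hat A_T(v\otimes y)=(\tilde A_Tv)\otimes y$, and likewise for the other two parts. Hence $G(\hat A)(v\otimes y)=(G(\tilde A)v)\otimes y$, and $\rho(G(\hat A))>1$. □

At $s=0$, condition (3) says that $A$ is an H-matrix. To obtain explicit intervals, we solve the corresponding inequality for a single row.

Let $l,u\ge0$, $d>l+u$, $0<\omega<2/(d+u)$ and $\kappa=2/\omega-d$. For $u>0$ let

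$$\gamma^\pm=\frac{\Delta\pm\sqrt{\Delta^2-4u^2d^2}}{2u},\qquad \Delta=d^2+u^2-l^2 .$$

These are the roots of $u\gamma^2-\Delta\gamma+ud^2$. Since $\Delta>2ud$, we have $0<\gamma^-<d<\gamma^+$. For $u=0$ put $\gamma^-=0$ and $\gamma^+=\infty$. Let $\hat\gamma$ be the point of $[\gamma^-,\gamma^+]$ nearest to $\kappa$, and define

$$R(\omega;d,l,u)=\begin{cases}\infty, & l=0,\\[1mm] \dfrac{2-\omega(d+u)}{l}, & l>0,\ \hat\gamma=\kappa,\\[3mm] \sqrt{\max\Big\{0,\ \omega^2+\dfrac{4(1-\omega d)}{l^2}\Big(1-\dfrac u{\hat\gamma}\Big)\Big\}}, & l>0,\ \hat\gamma\ne\kappa .\end{cases}$$

**Lemma 1.** *With these notations and $\gamma(s)=\sqrt{(1-s)d^2+s\kappa^2}$, the inequality*

$$a(s)\,l+u<\gamma(s) \tag{5}$$

*holds for all $s\in[0,1]$ if and only if $|2\sigma-\omega|<R(\omega;d,l,u)$. If $|2\sigma-\omega|>R(\omega;d,l,u)$, then $a(s)l+u>\gamma(s)$ for some $s$.*

*Proof.* We have $\gamma(s)\ge\min\{d,\kappa\}>u$, which settles the case $l=0$. Let $l>0$. Inequality (5) holds at $s=0$. For $s>0$ it is equivalent to

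$$c^2<1+\frac{\Psi(s)}{l^2},\qquad \Psi(s)=\frac{(\gamma(s)-u)^2-l^2}{s},$$

and the same equivalence holds with both inequalities reversed. So we have to minimize $\Psi$ on $(0,1]$.

If $\kappa=d$, the minimum is at $s=1$. Otherwise $\Psi(s)=(\kappa^2-d^2)Y(\gamma(s))$, where

$$Y(\gamma)=\frac{(\gamma-u)^2-l^2}{\gamma^2-d^2},\qquad Y'(\gamma)=\frac{2(u\gamma^2-\Delta\gamma+ud^2)}{(\gamma^2-d^2)^2}.$$

For $\kappa>d$ we need the minimum of $Y$ on $(d,\kappa]$, and for $\kappa<d$ its maximum on $[\kappa,d)$. By the sign of $Y'$, each is attained at $\hat\gamma$.

If $\hat\gamma=\kappa$, then $1+\min\Psi/l^2=(\kappa-u)^2/l^2$. If $\hat\gamma\ne\kappa$, then $Y'(\hat\gamma)=0$, which gives $Y(\hat\gamma)=1-u/\hat\gamma$. It remains to multiply by $\omega^2$ and to use $\omega c=2\sigma-\omega$ and $\omega^2(\kappa^2-d^2)=4(1-\omega d)$. □

**Theorem 2.** *Let $W$ be any positive diagonal matrix for which $F'(x^*)W$ is strictly diagonally dominant, and let*

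$$l_i=\sum_{j<i}|a_{ij}|\frac{w_j}{w_i},\qquad u_i=\sum_{j>i}|a_{ij}|\frac{w_j}{w_i}.$$

*If*

$$0<\omega<\min_{i\in N}\frac{2}{d_i+u_i},\qquad |2\sigma-\omega|<\min_{i\in N}R(\omega;d_i,l_i,u_i), \tag{6}$$

*then (3) holds, and the VAOR–Newton method is locally convergent.*

*Proof.* We have $d_i>l_i+u_i$. By Lemma 1, $J(s)w<w$ for all $s$, where $w=[w_1,\dots,w_n]^T$. Hence $\rho(J(s))<1$. □

**Theorem 3.** *Let $l,u>0$ and $d>l+u$. Let $\mathcal S$ be the class of real matrices, of all orders, in which every row has diagonal entry $d$, lower sum of moduli at most $l$ and upper sum of moduli at most $u$.*

(i) *If $0<\omega<2/(d+u)$ and $|2\sigma-\omega|<R(\omega;d,l,u)$, then $\rho(G(A))<1$ for all $A\in\mathcal S$.*

(ii) *If $\omega\notin(0,2/(d+u))$, or if $\omega$ lies in this interval and $|2\sigma-\omega|>R(\omega;d,l,u)$, then $\rho(G(A))\ge1$ for some M-matrix $A\in\mathcal S$.*

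*Proof.* In case (i), Lemma 1 shows that the row sums of $J(s)$ are less than one, and Theorem 1 applies.

In case (ii), the $1\times1$ matrix $[d]$ suffices unless $0<\omega<2/d$, which we now assume. Then

$$a(s)l+u>\gamma(s)\quad\text{for some } s<1. \tag{7}$$

For $\kappa>u$ this follows from Lemma 1 and continuity. For $0<\kappa\le u$ it holds near $s=1$, since $a(s)\ge\sqrt{1-s}$ and $\gamma(s)\le u+O(1-s)$.

Fix such an $s$, and let $a=a(s)>0$. Every real number not less than $1$ is the mean of a finitely supported probability distribution on the positive integers. So there are two such distributions $\pi^-,\pi^+$ with

$$al\sum_j j\pi_j^-=u\sum_j j\pi^+_j. \tag{8}$$

Let $A\in\mathcal S$ be the Toeplitz matrix, indexed by the integers $|i|<K$, with $a_{ii}=d$, $a_{i,i-j}=-l\pi_j^-$ and $a_{i,i+j}=-u\pi_j^+$. Put

$$\psi(x)=(\max\{0,1-x^2\})^2,\qquad v_i=\psi(i/K)>0 .$$

Since $\psi$ vanishes for $|x|\ge1$, the number $((aL+U)v)_i/(al+u)$ is a weighted mean of values of $\psi$ at points within $O(1/K)$ of $i/K$. By (8), the barycentre of these points is $i/K$.

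Let $\epsilon>0$ and let $K$ be large. If $|i/K|\ge2/3$, the mean is at least $v_i$, because $\psi$ is convex on $[3/5,\infty)$ and on $(-\infty,-3/5]$. For the other indices $v_i\ge25/81$, and the mean is at least $(1-\epsilon)v_i$ by uniform continuity. Thus

$$\rho(J(s))\ge(1-\epsilon)\frac{al+u}{\gamma(s)},$$

which exceeds $1$ for small $\epsilon$, by (7). The covering supplied by Theorem 1(ii) is an M-matrix in $\mathcal S$. □

We now compare (6) with [7]. Put

$$t=\min_{i\in N}\frac2{d_i+l_i+u_i},\qquad \mu_i=\min\{d_i,\kappa_i\},\qquad R_0=\min_{l_i>0}\frac{\omega(\mu_i-u_i)}{l_i},$$

with $R_0=\infty$ if all $l_i$ vanish. We read the inequalities of [7, Theorem 8] as they stand in [7, Theorem 3], from which they are derived. The explicit part of that area is then

$$0<\omega<t,\qquad\text{and}\qquad 0\le\sigma<t\ \text{ or }\ |2\sigma-\omega|<R_0. \tag{9}$$

Every pair in (9) satisfies one of the two conditions

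$$\chi l_i+u_i<\mu_i\quad(i\in N),\qquad\qquad \chi(l_i+u_i)<\kappa_i\quad(i\in N). \tag{10}$$

Indeed, $0<\omega<t$ gives $l_i+u_i<\mu_i$. So the first condition holds if $|2\sigma-\omega|<R_0$ or $0\le\sigma\le\omega$. If $\omega<\sigma\le t$, the second follows from

$$(2\sigma-\omega)(l_i+u_i)+\omega d_i<\sigma(d_i+l_i+u_i)\le2 .$$

Each condition in (10) implies (5) in every row. For the first, use $a(s)\le\chi$ and $\gamma_i(s)\ge\mu_i$. For the second, use $(a(s)l_i+u_i)^2\le(l_i+u_i)^2(1-s+s\chi^2)$. Hence (6) contains (9).

The inclusion is strict at both ends of the $\sigma$-interval whenever $A_T\ne0$ and $0<\omega<\min_i1/d_i$. In that case $\gamma_i(s)>d_i=\mu_i$ for $s>0$, so (5) still holds when $|2\sigma-\omega|=R_0$. We have just seen that it holds for $\sigma=t$. Thus the open interval in (6) contains the closure of the interval in (9).

For example, let $A$ be tridiagonal of order $n\ge3$, with unit diagonal and off-diagonal moduli $1/4$, and let $W=E$. At $\omega=1/2$, area (9) gives $-1/2<\sigma<4/3$, whereas (6) gives $-5/2<\sigma<3$. At $\omega=3/2>t$, area (6) still gives $1/2<\sigma<1$.

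The remaining clause of [7, Theorem 8] requires the actual spectral radius of $G_{\sigma,\sigma}(A)$, and it extends to the new area by the same extrapolation argument. We have $G_{\sigma,\omega}=(1-\omega/\omega_0)E+(\omega/\omega_0)G_{\sigma,\omega_0}$. So, if $(\sigma,\omega_0)$ satisfies (3), the method converges locally for

$$0<\omega<\frac{2\omega_0}{1+\rho(G_{\sigma,\omega_0}(A))}.$$

The clause in [7] is the case $\omega_0=\sigma\in(0,t)$.

## 4. On the global convergence of the VAOR–Newton method

Eigenvalues no longer decide convergence far from the solution. We estimate instead the sum of the squared errors over all steps, beginning with one equation.

**Lemma 2.** *Let $0<m\le M$ and $0<\omega<2/M$, let $c$ be any real number, and put*

$$\kappa=\frac2\omega-M,\qquad \mu=\min\{m,\kappa\},\qquad \nu=\sqrt{\mu(2m-\mu)},\qquad \alpha=\max\Big\{\frac1\nu,\frac{|c|}\kappa\Big\}. \tag{11}$$

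*Let $h:\mathbf R\to\mathbf R$ have all its difference quotients in $[m,M]$, and let $h(0)=0$. Suppose that real sequences satisfy*

$$y^{k+1}=y^k-\omega\big(h(y^k)-r^k\big),$$

*and put $p^k=(y^{k+1}+y^k)/2$, $q^k=(y^{k+1}-y^k)/2$. Then for every $K$*

$$\Big(\sum_{k=0}^K(p^k+cq^k)^2\Big)^{1/2}\le\alpha\Big(\sum_{k=0}^K(r^k)^2\Big)^{1/2}+C|y^0|,$$

*where $C$ depends only on $m,M,\omega,c$.*

*Proof.* Note that $\mu\le\nu\le m$. Fix $k$, omit it from $p,q,r$, and write $e=y^k=p-q$ and $y=y^{k+1}=p+q$. Then $r=h(e)+(\kappa+M)q$. Since $h(e)=\delta e$ with some $\delta\in[m,M]$,

$$ry=\delta(p^2-q^2)+(\kappa+M)(pq+q^2)\ge mp^2+\kappa q^2+(\kappa+M)pq. \tag{12}$$

Let $H(x)=\int_0^xh$. The upper slope bound gives $H(y)-H(e)\le2qh(e)+2Mq^2$, that is,

$$rq\ge\kappa q^2+\tfrac12\big(H(y)-H(e)\big). \tag{13}$$

We apply $r^2\ge2rv-v^2$ with $v=\mu p+\kappa q=\mu y+(\kappa-\mu)q$. Since $\mu>0$ and $\kappa-\mu\ge0$, (12) and (13) yield

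$$r^2\ge\nu^2p^2+\kappa^2q^2+2\mu Mpq+(\kappa-\mu)\big(H(y)-H(e)\big).$$

As $4pq=y^2-e^2$, this reads

$$r^2\ge\nu^2p^2+\kappa^2q^2+\Lambda(y)-\Lambda(e),\qquad \Lambda(x)=\tfrac12\mu Mx^2+(\kappa-\mu)H(x). \tag{14}$$

Here $\frac12\kappa mx^2\le\Lambda(x)\le\frac12\kappa Mx^2$.

Put $S(x)=\alpha^2\Lambda(x)-\frac12cx^2$. Since $\alpha^2\ge|c|/(\nu\kappa)\ge|c|/(m\kappa)$, we have $0\le S(x)\le C^2x^2$ with $C^2=(\alpha^2\kappa M+|c|)/2$. By (14),

$$(p+cq)^2=p^2+c^2q^2+\tfrac12c(y^2-e^2)\le\alpha^2r^2+S(e)-S(y).$$

Sum over $k$, drop the term $-S(y^{K+1})\le0$, and take square roots. □

**Theorem 4.** *Let $g=\Phi^{-1}F$ have the bounds $(m_i,M_i,B)$ on $\mathbf R^n$, and let $L,U$ be the strictly lower and strictly upper triangular parts of $B$. Let $0<\omega<2/\max_iM_i$, and define $\kappa_i,\mu_i,\nu_i,\alpha_i$ from $m_i,M_i$ by (11), with $c=2\sigma/\omega-1$. Suppose that*

$$\rho(T)<1,\qquad T=L\operatorname{diag}(\alpha_i)+U\operatorname{diag}(1/\mu_i). \tag{15}$$

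*Then (1) has exactly one solution $x^*$, and for every $x^0\in\mathbf R^n$ the iterates (2) satisfy*

$$\|x^k-x^*\|_2\le C\theta^k\|x^0-x^*\|_2,$$

*where $C$ and $\theta<1$ depend only on the bounds and on $\sigma,\omega$.*

*Proof.* Both $\alpha_i$ and $1/\mu_i$ are at least $1/m_i$. Hence $\rho(\operatorname{diag}(1/m_i)B)\le\rho(T)<1$, and there is $w>0$ with $(Bw)_i<m_iw_i$ for all $i$. In the norm $\max_i|x_i|/w_i$, the mapping with components $x_i-g_i(x)/M_i$ has a Lipschitz constant at most

$$\max_{i\in N}\Big(1-\frac{m_i}{M_i}+\frac{(Bw)_i}{M_iw_i}\Big)<1 .$$

So $x^*$ exists and is unique.

Put $y^k=x^k-x^*$ and

$$h_i(\tau)=g_i(x_1^*,\dots,x_i^*+\tau,\dots,x_n^*),\qquad r_i^k=h_i(y_i^k)-g_i(z^{k,i}).$$

Each coordinate satisfies the recursion of Lemma 2, and Definition 4 gives

$$|r_i^k|\le\sum_{j<i}b_{ij}|z_j^{k+1}-x_j^*|+\sum_{j>i}b_{ij}|y_j^k|. \tag{16}$$

By (2),

$$z_j^{k+1}-x_j^*=p_j^k+cq_j^k,\qquad y_j^k=p_j^k-q_j^k .$$

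Lemma 2 applies to the first of these sequences with the factor $\alpha_j$. It applies to the second with $-1$ in place of $c$, and then the factor is at most $1/\mu_j$.

Fix $K$, and let $\varrho$ be the vector with components $\varrho_i=(\sum_{k\le K}(r_i^k)^2)^{1/2}$. From (16) and Minkowski's inequality,

$$\varrho\le T\varrho+C_1B|y^0|,$$

with $C_1$ independent of $K$ and $x^0$. Since $(E-T)^{-1}\ge0$, it follows that $\varrho\le C_1(E-T)^{-1}B|y^0|$. Using Lemma 2 again and letting $K\to\infty$, we get

$$\sum_{k=0}^\infty\|y^k\|_2^2\le C_2\|y^0\|_2^2,$$

where $C_2>1$ depends only on the bounds and on $\sigma,\omega$.

Any $x^k$ may be regarded as a starting vector. The tails $\Sigma_k=\sum_{j\ge k}\|y^j\|_2^2$ therefore satisfy $\Sigma_k\le C_2(\Sigma_k-\Sigma_{k+1})$. Consequently

$$\|y^k\|_2^2\le\Sigma_k\le C_2(1-1/C_2)^k\|y^0\|_2^2 .\qquad\square$$

Condition (15) makes the whole explicit area of [7] global for such mappings. To see this, form $l_i,u_i$ from $B$ and a positive diagonal $W$, and assume $l_i+u_i<m_i$. In (9) and (10), take $\kappa_i,\mu_i$ from Theorem 4 and $t=\min_i2/(M_i+l_i+u_i)$. As before, (9) implies one of the conditions (10).

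Under the first of them, $T\le(\chi L+U)\operatorname{diag}(1/\mu_i)$. Under the second, $T\le B\operatorname{diag}(1/\beta_i)$, where $\beta_i=\min\{m_i,\kappa_i/\chi\}>l_i+u_i$. In each case the product of the two factors in reverse order maps $w$ to a strictly smaller vector, so $\rho(T)<1$.

For an individual matrix $B$ we claim only that (15) is sufficient. When $B$ is known through its spectral radius, Theorem 4 gives the exact answer.

**Theorem 5.** *Let $0<b<m\le M$ and $t=2/(M+b)$. Let $\mathcal C$ be the class of all mappings $g=\Phi^{-1}F$, in all dimensions, which have bounds $(m_i,M_i,B)$ with $m_i=m$, $M_i=M$ and $\rho(B)\le b$. The following statements are equivalent.*

(a) *For every $g\in\mathcal C$, the VAOR–Newton method converges R-linearly to the unique solution from every starting vector.*

(b) *The method is locally convergent for every linear mapping $g(x)=Ax$ in $\mathcal C$.*

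(c) *The pair $(\sigma,\omega)$ is neither $(0,t)$ nor $(t,t)$, and*

$$0<\omega\le\frac2{M+b},\qquad |2\sigma-\omega|\le\frac{2-\omega M}{b}. \tag{17}$$

*Proof.* We use the notation (11). For $\omega>0$, (17) means $\kappa\ge b\chi$. The two excluded pairs are those with $\kappa=b$ and $|c|=1$.

Assume (c). Then $\mu\ge b$, with equality only if $\kappa=b$. Further, $\nu^2\ge\mu m>b^2$, so $b\alpha\le1$, with equality only if $\kappa=b|c|$. Thus in

$$bT=b\alpha L+(b/\mu)U$$

both coefficients lie in $(0,1]$, and at least one is less than $1$.

Permute $B$ and $bT$ simultaneously to Frobenius normal form. Diagonal blocks of order one are zero. Every larger irreducible block contains a cycle, and every cycle uses an entry of $L$ and an entry of $U$. So such a block of $bT$ is dominated by the corresponding block of $B$ and differs from it. Its spectral radius is therefore less than $b$. Hence $\rho(T)<1$, and Theorem 4 gives (a).

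Clearly (a) implies (b).

Assume (b). The matrix $A=[M]$ shows that $0<\omega<2/M$. Suppose that $\kappa<b\chi$. With $d=M$ in the notation of Section 3, continuity gives $s<1$ such that

$$b\max\{1,a(s)\}>\gamma(s),\qquad a(s)>0 .$$

Let the only nonzero entries of $B$ be $b_{1n}=b$ and $b_{i+1,i}=b$, $1\le i<n$. For $A=ME-B$ and for $A=ME-B^T$, the spectral radius of $J(s)$ equals, respectively,

$$\frac{b\,a(s)^{(n-1)/n}}{\gamma(s)}\qquad\text{and}\qquad\frac{b\,a(s)^{1/n}}{\gamma(s)} .$$

For large $n$ one of these exceeds $1$. Theorem 1(ii) then gives a covering $\hat A$ with $\rho(G(\hat A))>1$. Its diagonal entries are $M$, and its off-diagonal moduli sum to $b$ in every row. So it defines a member of $\mathcal C$, contrary to (b). This proves (17).

Finally, for $(\sigma,\omega)=(0,t)$ and $(\sigma,\omega)=(t,t)$ take, respectively,

$$A=\begin{bmatrix}M&b\\ b&M\end{bmatrix}\qquad\text{and}\qquad A=\begin{bmatrix}M&b\\ -b&M\end{bmatrix}.$$

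In both cases

$$Q(-1,A)=tb\begin{bmatrix}-1&1\\ 1&-1\end{bmatrix}$$

is singular. Thus $-1$ is an eigenvalue of $G(A)$, and (b) excludes both pairs. □

For $m=M=1$, area (17) is the trapezoid in the $(\sigma,\omega)$-plane with vertices $(-1/b,0)$, $(1/b,0)$, $(t,t)$ and $(0,t)$, without its base. If only $l_i+u_i\le b$ is known, (9) guarantees no values of $\sigma$ outside $\big(-\frac{1-b}{2b},\frac{1+b}{2b}\big)$, and extrapolation does not change $\sigma$. The exact range $(-1/b,1/b)$ is twice as long, and the convergence is global.

Theorem 4 applies, for instance, to $Fx=Ax+\psi(x)$ with constant $\Phi$, where $A$ is an H-matrix with positive diagonal and each $\psi_i$ is a nondecreasing Lipschitz function of $x_i$ alone. With $\varphi_i=\partial f_i/\partial x_i$ we have $d_i=1$, and Theorems 1–3 become statements on the AOR–Newton method. If in addition $F$ is linear, Theorems 1 and 5 give the exact areas of convergence of the AOR method for an equimodular family and for the class of real H-matrices with positive diagonal and $\rho(|E-A_D^{-1}A|)\le b$, where $0<b<1$.
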